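# Sharp thresholds for detecting rigidity and recovering cameras from non-matched points in Poisson clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

Images of a rigid scene constrain one another even when no point matches are given. We determine how many points must be real for this constraint to be detectable, and which part of the camera geometry can then be recovered. The model has a fixed number $v$ of unknown projective cameras in general position, a Poisson scene with a density, and bounded location errors of known law and size $\sigma\to0$. Outliers make each image, taken alone, a uniform Poisson process of known intensity $n$.

Suppose that each scene point is seen in all views and that $\sigma^{-2+3/v-\eta}\le n\ll\sigma^{-2}$ for some $\eta>0$. Then a sharp transition occurs at

$$k^*=\sqrt{2(11v-15)\,n^v\sigma^{2v-3}\log(1/\sigma)/\Gamma}$$

scene points, where $\Gamma$ is an explicit constant. At any fixed smaller multiple of $k^*$, no test beats chance when the cameras are drawn from a small ball. At any fixed larger multiple, an a contrario criterion detects the scene and recovers every fundamental matrix to within $\sigma\log^3(1/\sigma)$, although no procedure can find a single correct match. With partial visibility or larger $n$, the recoverable fundamental matrices are, ties apart, the edges of the viewing graph that maximizes information minus degrees of freedom.

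**Keywords:** structure from motion, non-matched points, rigidity detection, number of false alarms, viewing graph, sharp threshold.

## 1 Introduction

Structure from motion normally starts from point matches. In images of tracer particles or random dots, however, all points look alike, and geometry is the only link between the views. One must then decide from the positions alone whether the images have a rigid scene in common.

Moisan and Stival [16] treated this question for two views by bounding an expected number of false alarms, following [8]. With $n$ non-matched points per image, their criterion accepts $k$ pairs of normalized accuracy $\alpha$ only if $k>n^2\alpha/e$. They interpreted their thresholds as an absolute limit, suggesting that detection is impossible in most situations, and they left the case of more views open. But a false alarm bound describes one test. It does not say what the best test can do.

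We find the true limit, with its exact constant, in a Poisson model with location errors of size $\sigma\to0$. Each image is uniform when taken alone, the cameras are in general position, and tuples that satisfy the multi-view constraints by accident are polynomially numerous. For a scene with a density, seen in all $v$ views, the critical proportion of real points has order

$$\sqrt{\sigma\log(1/\sigma)}\;\min(1,n\sigma^2)^{(v-2)/2}.$$

Thus with two views the tolerable proportion of outliers tends to 100%, however large $n$ is. Each further view multiplies the critical proportion by a factor of order $\sqrt{n\sigma^2}$, as long as there is less than one point per resolution cell. Beyond that density, further views change only the constant. At all these thresholds, finding even one correct match is impossible.

The general theorems allow each scene point to be seen in its own subset of views. To each graph on the views we assign a score: the information carried by its cliques, minus the number of camera parameters it determines. The largest score is the best false alarm exponent that any test can reach. The graphs attaining it tell which fundamental matrices can be recovered. One criterion achieves both limits without knowing the scene density.

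The difficulty is that the likelihood is a sum over all partial matchings between $v$ images. We prove that at the critical scale it can be replaced, in total variation, by the exponential of a centered count of consistent tuples. The proof compares two entropies and never expands the sum over matchings.

Section 2 recalls the geometry and earlier work. Section 3 defines the criterion and states the results. Section 4 approximates the likelihood, and Section 5 derives the thresholds. The Appendix contains the geometric estimates and two side proofs.

## 2 Multi-view geometry

### 2.1 Cameras and viewing graphs

Let $I=[0,1]^2$ be the image domain, and let $K\subset\mathbb R^3$ be a closed ball containing the scene. A *rig* is a family $\theta=(M_1,\dots,M_v)\in\mathbb R^{12v}$ of $v\ge2$ camera matrices of rank 3 with distinct centers. We write $\pi_a$ for the perspective projection defined by $M_a$.

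The fundamental matrix $F_{ab}(\theta)$ is the nonzero matrix, unique up to scale, for which $M_b^TF_{ab}M_a$ is skew-symmetric [10]. We regard it as a point of $\mathbb P^8$, with the angular distance $d$.

A *viewing graph* $H$ is a set of pairs of views. Put

$$d_{ab}(\theta,\theta')=d(F_{ab}(\theta),F_{ab}(\theta')),\qquad d_H=\max_{ab\in H}d_{ab},\qquad d_\emptyset=0 .$$

Let $r(H)$ be the generic rank of the differential of $\theta\mapsto(F_{ab}(\theta))_{ab\in H}$. It equals 0 for the empty graph, 7 for one edge, and $11j-15$ for the complete graph on $j\ge2$ views. See [19, 2] for general graphs.

**Definition 1.** A rig is *regular* if:

- each $\pi_a$ is defined on $K$ and maps it into the interior of $I$;
- no line through two centers meets $K$ or contains a third center;
- for every $H$, the differential above has rank $r(H)$.

These conditions are open, and the last one removes only a proper algebraic subset. We fix a compact set $\Theta$ of regular rigs with nonempty interior.

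Throughout, $\ell=\log(1/\sigma)$ is a natural logarithm and limits are taken as $\sigma\to0$. Constants $c,C>0$ may change from line to line. They do not depend on $\sigma$, on $n$, or on the rig in $\Theta$.

### 2.2 Ghosts

For a set $B$ of at least two views, the consistent tuples form the *tube*

$$V_B(\theta)=\{x\in I^B:\ \exists X\in K,\ |x_a-\pi_aX|\le\sigma\text{ for all }a\in B\}.$$

The map $(\pi_a,\pi_b)$ is an injective immersion on a ball slightly larger than $K$. By compactness, on that ball,

$$|X-X'|\le C\,(|\pi_aX-\pi_aX'|+|\pi_bX-\pi_bX'|).\tag{1}$$

So two coordinates of a tuple confine $X$ to a ball of radius $C\sigma$. One coordinate confines it to within $C\sigma$ of a viewing ray. This gives the following property.

**(T)** Once $j$ coordinates of a tuple in $V_B(\theta)$ are fixed, any other coordinate lies in a set of area at most $C\sigma^{\min(j,2)}$. For $j\ge2$ this set is a disc of radius $C\sigma$.

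Let $\mu=n\,dx$ on $I$. By (T),

$$\mu^B(V_B(\theta))\le CG_B,\qquad\text{where } G_B=n^{|B|}\sigma^{2|B|-3}.$$

The number $G_B$ measures how many tuples are consistent by accident. In particle imaging these are called *ghosts* (see [14] for early counts).

### 2.3 Earlier work on non-matched points

The criterion of [16, Proposition 3] satisfies, for $\alpha\le1$ and $8\le k\le n$,

$$\varepsilon_3(\alpha,n,k)\ \ge\ \binom nk\frac{n!}{(n-k)!}\,\alpha^k\ \ge\ \Big(\frac{n^2\alpha}{ek}\Big)^k .$$

This is the condition quoted in the introduction. When $\alpha$ has order $\sigma$, it asks for about as many pairs as there are ghosts. The true threshold will be the square root of that number, up to a logarithmic factor.

Methods that dispense with matches include expectation-maximization [7] and voting over all pairs [15]. Volume self-calibration [22] refines a rig by accumulating candidate tuples. Bhattacharjee, Campbell and Shome [4] prove guarantees for moment matching when the 3D points are known.

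In statistics, the two-view question is a broken sample problem [6, 3]. Jiao, Wu and Xu [12] characterize detectability for a known joint law and proportional sample sizes. The closest work is that of Gong, Wu and Xu [9]. They treat two samples without outliers, related by an unknown linear form. In slowly growing dimension they locate the threshold up to a constant factor, and they show that the parameter can be estimated when the matching cannot. For two views, our statistic is of the bilinear type used in [12, 9].

For several views with a known Gaussian law, Wee, Yang, Fan and Mao [21] and Wang and Hu [20] study recovery of the matching itself. The latter authors also determine which pairs of views can be matched. To our knowledge, no sharp threshold was known for unknown cameras and a vanishing proportion of inliers, even with two views.

## 3 An optimal criterion for non-matched points

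### 3.1 The model

We observe finite sets $N_1,\dots,N_v\subset I$, identified with their counting measures. Under the background law $Q$ they are independent Poisson processes of intensity $\mu$.

Fix $2\le w\le v$, the largest number of views in which a point can be seen. Let $\mathcal B$ be the family of sets of between 2 and $w$ views. Let $\phi$ be a bounded probability density on the unit disc, and put $\phi_\sigma=\sigma^{-2}\phi(\cdot/\sigma)$. The law $P_\theta$ is built from the following independent ingredients.

- For each $A\in\mathcal B$, the scene points seen in exactly the views $A$ form a Poisson process of intensity $\bar g_A(X)\,dX$ on $K$.
- Such a point appears in each view $a\in A$ at $\pi_aX$ plus an error of density $\phi_\sigma$.
- The outliers $O_a$ form a Poisson process whose intensity $\lambda_a(x)$ brings the total intensity of view $a$ to $n$.

Each $N_a$ therefore has the same law under $P_\theta$ and $Q$. Only the relation between images can reveal the scene. This excludes detections caused by a mere concentration of points, an issue raised in [16, Section 3.4].

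Let $g_B=\sum_{A\supseteq B}\bar g_A$ be the intensity of the points seen in all views of $B$. Both $n$ and $g_B$ depend on $\sigma$. We make two assumptions.

**(A1)** $n\ge\sigma^{-2+3/w-\eta}$ for a fixed $\eta>0$.

**(A2)** For each $B\in\mathcal B$, the function $g_B/\sqrt{\ell G_B}$ converges uniformly on $K$ to a continuous function $s_B$, possibly zero.

The first says that ghosts are polynomially numerous; in particular $G_B\ge\sigma^{-2\eta}$. The second places the scene at the scale of the transition. Since $\bar g_A\le g_{ab}\le Cn\sqrt{\sigma\ell}$ for $ab\subseteq A$, we have

$$\lambda_a=n\,\big(1-O(\sqrt{\sigma\ell})\big).\tag{2}$$

### 3.2 A number of false alarms

A *kernel* is a family $f=(f_B)_{B\in\mathcal B}$ of bounded functions on the spaces $I^B$. Define

$$T(f)=\sum_{B}\int f_B(x)\prod_{a\in B}(N_a-\mu)(dx_a),\qquad \langle f,f'\rangle=\sum_B\int f_Bf'_B\,d\mu^B,$$

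$$L(f)=\exp\Big(\min(T(f),\ell^2)-\tfrac12\|f\|^2\Big).$$

The statistic $T(f)$ counts all tuples, without requiring them to be disjoint, after centering each image. For a rig $\theta$ and bounded nonnegative functions $t=(t_B)$ on $K$, define the *template*

$$f_B^{\theta,t}(x)=n^{-|B|}\sqrt{\ell G_B}\int_Kt_B(X)\prod_{a\in B}\phi_\sigma(x_a-\pi_aX)\,dX .$$

Fix a countable dense set of nonnegative continuous functions on $K$, containing 0. List all families with entries in this set as $t^1,t^2,\dots$, with repetitions if needed, so that $t^i_B\le i$.

**Definition 2.** Let $W$ be the mean of $L(f^{\theta',t^i})$ over $\theta'$ uniform in $\Theta$ and $i$ uniform in $\{1,\dots,\lfloor\ell^{1/4}\rfloor\}$. The *number of false alarms* is $\mathrm{NFA}=2/W$. The estimate $\hat\theta$ is drawn from $\Theta$ with density proportional to $\sum_iL(f^{\theta',t^i})$, summed over the same indices.

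The definition uses $n,\sigma,\phi,K,\Theta$ and $w$. It uses neither the scene densities nor the number of inliers.

### 3.3 Meaningful viewing graphs

Let $\psi(y)=\int\phi(x)\phi(x+y)\,dx$. This function is continuous and compactly supported. Put

$$\gamma_B^\theta(X)=\int_{\mathbb R^3}\prod_{a\in B}\psi\big(D\pi_a(X)\,\xi\big)\,d\xi,\qquad J_B(\theta)=\frac12\int_Ks_B^2\,\gamma^\theta_B\,dX .$$

The function $\gamma_B^\theta(X)$ is positive and continuous in $(\theta,X)$. A set $B\in\mathcal B$ is a *clique* of $H$ if all its pairs belong to $H$.

**Definition 3.** The *score* of a viewing graph is

$$\Phi_\theta(H)=J_\theta(H)-r(H),\qquad\text{where } J_\theta(H)=\sum_{B\text{ clique of }H}J_B(\theta).$$

Let $\Phi^*_\theta=\max_H\Phi_\theta(H)\ge0$. A graph attaining the maximum is *most meaningful*.

For a ball $U$ in the interior of $\Theta$, let $P_U$ be the average of $P_{\theta'}$ over $\theta'\in U$. The radius of $U$ never depends on $\sigma$. In the impossibility statements, the procedure may know $U$ and all the scene densities.

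**Theorem 1 (detection).** *Assume (A1) and (A2), and let $\theta$ be interior to $\Theta$.*

1. *For small $\sigma$, $Q(\mathrm{NFA}\le\varepsilon)\le\varepsilon$ for all $\varepsilon>0$.*
2. *Under $P_\theta$, $\log\mathrm{NFA}/\log\sigma\to\Phi_\theta^*$ in probability.*
3. *Let $\beta>0$, and let $U$ be a sufficiently small ball centered at $\theta$. Any test with false alarm probability at most $\sigma^{\Phi^*_\theta+\beta}$ has power tending to 0 under $P_U$.*
4. *If $\Phi_\theta(H)<0$ for all nonempty $H$, then $\|P_U-Q\|_{TV}\to0$ for every sufficiently small ball $U$ centered at $\theta$.*

**Theorem 2 (recovery).** *Under the same assumptions, let $ab$ be a pair of views.*

1. *If $ab$ belongs to every most meaningful graph, then $d_{ab}(\hat\theta,\theta)\le\sigma\ell^3$ with $P_\theta$-probability tending to 1.*
2. *Suppose that $ab$ belongs to no most meaningful graph, and draw the rig uniformly from a sufficiently small ball centered at $\theta$. Then for every $\beta>0$, any estimator comes within $\sigma^\beta$ of its matrix $F_{ab}$ with probability tending to 0.*

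So $\sigma^{\Phi^*_\theta}$ is the meaningfulness of the scene itself: the criterion attains this exponent, and no valid criterion improves it. Only ties between scores are left undecided.

For example, take $v=3$, $w=2$, and all three $J_{ab}$ strictly between 6 and 7. No two images reveal the scene, since an edge costs 7. The triangle costs only 18, so the three images together yield all three fundamental matrices.

### 3.4 The case of a fully visible scene

Let $w=v$, and let all scene points be seen in all views. Their intensity is $k\nu$, where $\nu$ is a continuous probability density on $K$. Put $\Gamma_B=\int\nu^2\gamma_B^\theta$, and write $\Gamma$ for its value when $B$ contains all views.

**Corollary 1.** *Assume (A1), let $\theta$ be interior to $\Theta$, and let $k=\kappa k^*$ with $\kappa>0$ fixed.*

*(a) If $v=2$ or $n\sigma^2\to0$, take*

$$k^*=\sqrt{2(11v-15)\,n^v\sigma^{2v-3}\,\ell/\Gamma}.$$

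*For $\kappa<1$, $\|P_U-Q\|_{TV}\to0$ for small balls $U$ centered at $\theta$. For $\kappa>1$, $\mathrm{NFA}\to0$ in probability, and $\hat\theta$ gives every fundamental matrix to within $\sigma\ell^3$ with probability tending to 1.*

*(b) In case (a), suppose that $v\ge3$ and $\ell n\sigma^2\to0$. Then for every $\kappa$, the laws of any $v-1$ images under $P_\theta$ and $Q$ differ by $o(1)$ in total variation.*

*(c) If $n\sigma^2\to\infty$, the two detection statements of (a) hold with*

$$k^*=n\sqrt{2\sigma\ell\,\min_{H\ne\emptyset}\frac{r(H)}{\sum_{ab\in H}\Gamma_{ab}}}\,.$$

For two views the critical proportion is $\sqrt{14\,\sigma\ell/\Gamma}$, for every $n\ge\sigma^{-1/2-\eta}$. Part (b) shows that the whole rig can be recoverable while every proper subset of the images looks like noise, even to an observer who knows the cameras.

### 3.5 Matches, surfaces and stronger scenes

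The cameras are recovered without recovering any of the matches.

**Proposition 1.** *Assume (A1) and (A2). Consider any procedure, possibly knowing $\theta$ and the scene densities, that selects one point of $N_a$ and one of $N_b$, with $a\ne b$. The probability that they are images of the same scene point is $O(\ell^v\sigma^\eta)$.*

Scenes on surfaces have no density. They are easier to detect, and the same criterion finds them.

**Proposition 2.** *Assume (A1) with $w=v$, and let $\theta$ be interior to $\Theta$. Let the scene be fully visible with intensity $k\nu$, where $\nu$ is a fixed singular probability measure on the interior of $K$ and $k=\kappa\sqrt{\ell\min_BG_B}$. Suppose that the $\lambda_a$ are nonnegative. Then $P_\theta(\mathrm{NFA}\le\sigma^\beta)\to1$ for all fixed $\kappa,\beta>0$.*

Both propositions are proved in the Appendix.

A scene stronger than (A2) allows can be weakened by the observer. Keeping each point with probability $p$ and adding Poisson points of intensity $(1-p)\mu$ preserves $Q$ and multiplies $g_B$ by $p^{|B|}$.

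## 4 The likelihood of non-matched points

Assume (A1) and (A2). Let $u=u^\theta$ be the template with $t_B=g_B/\sqrt{\ell G_B}$. Then $u_B\,d\mu^B$ is the intensity of the $B$-tuples that come from one scene point. This section proves the following.

**Proposition 3.** *Uniformly in $\theta\in\Theta$, $\ \|P_\theta-L(u^\theta)\,Q\|_{TV}\to0$.*

### 4.1 Geometric estimates

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $s,t$ be bounded nonnegative functions on $K$, and let $\theta,\theta'\in\Theta$.*

*(a) $0\le f_B^{\theta,t}\le C\|t\|_\infty\sqrt{\ell/G_B}\;\mathbf 1_{V_B(\theta)}$.*

*(b) If $d_{ab}(\theta,\theta')\ge\tau$ for some $ab\subseteq B$, then $\langle f_B^{\theta,s},f_B^{\theta',t}\rangle\le C\ell\,\|s\|_\infty\|t\|_\infty\sqrt{\sigma/\tau}$.*

*(c) If $s,t$ are fixed and continuous, then $\langle f_B^{\theta,s},f_B^{\theta',t}\rangle=\ell\,\big(\int st\,\gamma_B^\theta+o(1)\big)$, uniformly over rigs with $|\theta-\theta'|\le1/\ell$ and $d_{ab}(\theta,\theta')\le\sigma/\ell$ for all $ab\subseteq B$.*

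By (a) and (A2), $\|u_B-f_B^{\theta,s_B}\|=o(\sqrt\ell)$. Hence $\|u_B\|^2=(2J_B+o(1))\ell$.

**Lemma 2.** *For $\theta\in\Theta$, the set $\{\theta'\in\Theta:d_H(\theta,\theta')\le\tau\}$ has volume at most $C\tau^{r(H)}$. If $r(H\cup\{ab\})>r(H)$, its part where $d_{ab}\le\tau'$ has volume at most $C\tau^{r(H)}\tau'$. For a fixed interior $\theta$, the set*

$$\Delta_H=\{\theta'\in\Theta:\ |\theta'-\theta|\le1/\ell,\ d_H(\theta,\theta')\le\sigma/\ell\}$$

*has volume at least $\sigma^{r(H)+o(1)}$.*

Call a kernel *admissible* if, for some $\theta_1,\theta_2\in\Theta$ and all $B$,

$$|f_B|\le\ell\,G_B^{-1/2}\big(\mathbf 1_{V_B(\theta_1)}+\mathbf 1_{V_B(\theta_2)}\big).$$

For small $\sigma$, a template with $t_B\le\ell^{1/4}$ is admissible, and so is a sum of two such templates. All estimates in this section are uniform over admissible kernels.

### 4.2 Diagrams

A *diagram* has finitely many vertices, each attached to a view, and a list of edges, possibly repeated. An edge is a set of vertices in distinct views. These views form some $B\in\mathcal B$, and the edge carries the $B$-component of an admissible kernel. Every vertex must lie in at least two edges. The *value* of the diagram is the integral of the product of its edge functions, each vertex being integrated against $\mu$.

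**Lemma 3.** *There is $c>0$ such that, for small $\sigma$, every connected diagram with $m\ge3$ edges has absolute value at most $\sigma^{cm}$.*

**Proof.** At the cost of a factor $(2\ell)^m$, it suffices to bound $\mathcal M\prod_eG_e^{-1/2}$. Here $\mathcal M$ is the measure of the configurations in which each edge $e$ lies in one prescribed tube, and $G_e=n^{|e|}\sigma^{2|e|-3}$.

Order the vertices. For $z\in e$, let $j(e,z)$ be the number of vertices of $e$ preceding $z$, capped at 2. Applying (T) at each vertex in turn gives

$$\mathcal M\le\prod_zCn\,\sigma^{\max_{e\ni z}j(e,z)}.$$

This holds for every order. Taking the geometric mean, we may replace each exponent by its expectation under a uniformly random order.

We have $\mathbb E\,j(e,z)=b_e$, where $b_e=2-3/|e|$. Also $G_e=\prod_{z\in e}n\sigma^{b_e}$, and $n\sigma^{b_e}\ge\sigma^{-\eta}$ by (A1). Distribute the factors of $G_e^{-1/2}$ among the vertices of $e$. At each vertex $z$, choose two edges $e,e'$ through it. The total factor at $z$ is at most

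$$Cn\,\sigma^{\mathbb E\max(j(e,z),j(e',z))}\,(n\sigma^{b_e})^{-1/2}(n\sigma^{b_{e'}})^{-1/2}\,\sigma^{\eta(\deg z-2)/2}=C\sigma^{\omega(z)},$$

where

$$\omega(z)=\tfrac12\,\mathbb E\,|j(e,z)-j(e',z)|+\tfrac\eta2(\deg z-2)\ \ge 0 .$$

Call $z$ *good* if $\deg z\ge3$, or if its two edges have different vertex sets. In the first case $\omega(z)\ge\eta\deg z/6$. In the second, take a vertex $y$ lying in just one of the two edges. With probability at least $(2v)^{-2}$, $y$ comes first and $z$ second in $e\cup e'$. The two values of $j$ then differ by 1. So in both cases $\omega(z)\ge c_0\deg z$ for a fixed $c_0>0$.

Suppose that an edge has no good vertex. Then another edge has the same vertex set, and no further edge meets that set. This contradicts connectedness, since $m\ge3$. Every edge therefore has a good vertex, and $\sum_z\omega(z)\ge c_0m$.

There are at most $vm$ vertices. The absolute value is thus at most $(C\ell\sigma^{c_0})^m\le\sigma^{c_0m/2}$. ∎

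Diagrams arise from the usual moment–cumulant formulas [17]. Under $P_\theta$, the joint cumulant of $j\ge2$ variables $\int\varphi_i\,dN_{a_i}$ is

$$\int\prod_i\varphi_i(x_{a_i})\;u_A\,d\mu^A,\qquad A=\{a_1,\dots,a_j\}.\tag{3}$$

Here $u_A=1$ if $|A|=1$, and $u_A=0$ if $|A|>w$. This is Campbell's formula for the underlying Poisson processes [13]. Under $Q$ the same formula holds, with $u_A=0$ whenever $|A|\ge2$.

Consider a product of terms $T(f_{B_1}),\dots,T(f_{B_m})$. It has one *slot* for each view of each factor. Its expectation is a sum over the partitions of the slots with no singleton block, each block contributing the measure (3). The joint cumulant of the factors keeps only the partitions that connect them all.

Each partition gives a diagram. The slots of one block lying in the same view become one vertex. Each factor becomes an edge. Each block whose set of views $A$ has at least two elements adds an edge carrying $u_A$.

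**Lemma 4.** *For admissible $f$,*

$$\mathbb E_\theta T(f)=\langle f,u\rangle+o(1),\qquad \operatorname{Var}_\theta T(f)=\|f\|^2+o(1),\tag{4}$$

$$\mathbb E_Q\,e^{\min(T(f),\,2\ell^2)}\le(1+o(1))\,e^{\|f\|^2/2}.\tag{5}$$

**Proof.** The mean and the variance are sums of boundedly many connected diagrams. Those with two edges give the main terms in (4). The others are $o(1)$ by Lemma 3.

Under $Q$, the first two cumulants of $T=T(f)$ are 0 and $\|f\|^2$. The $m$-th is a sum of at most $2^{vm}(m!)^v$ connected diagrams with $m$ edges. Let $p$ be an even integer in $[\ell^3,\ell^3+2]$. By Lemma 3,

$$\sum_{m=3}^p\frac{|\mathrm{cum}_m(T)|}{m!}\le\sum_{m\ge3}(2^vp^v\sigma^c)^m=o(1).$$

Uniformly in $y\in\mathbb R$, we have $e^{\min(y,2\ell^2)}\le\sum_{j\le p}y^j/j!+o(1)$. For $y\le0$ this holds because $p$ is even. For $0\le y\le2\ell^2$ it follows from Taylor's remainder, and for larger $y$ from monotonicity. Expressing moments through cumulants gives

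$$\sum_{j\le p}\frac{\mathbb E_QT^j}{j!}\le\exp\sum_{m\le p}\frac{|\mathrm{cum}_m(T)|}{m!}=e^{\|f\|^2/2+o(1)} .$$

This proves (5). ∎

The last step is a simple case of the method of cumulants [18].

### 4.3 An entropy bound

Write $D$ for relative entropy and $\mathrm{MI}$ for mutual information. The next argument adds one point at a time, in the spirit of entropy inequalities for Poisson processes [23].

**Lemma 5.** $D(P_\theta\|Q)\le\frac12\|u\|^2+o(1)$.

**Proof.** Since $Q$ is the product of the marginals of $P_\theta$,

$$D(P_\theta\|Q)=\sum_a\mathrm{MI}(N_a;N_{<a}),\qquad N_{<a}=(N_b)_{b<a}.$$

Fix $a$. Let $O=(O_b)_{b<a}$, with law $R$. The *partners* of $x\in N_a$ are the images of the same scene point in the views $b<a$. An outlier has none. Given $N_a$, the partner sets are independent, and the law of each depends only on the position $x$.

*Adding the partners of one point.* Let $p_{x,A}(y)$ be the density for the partners of $x$ to occupy exactly the views $A$, at positions $y$. Add these partners to $O$. By Mecke's formula [13], the result has density

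$$\sum_A\int p_{x,A}(y)\prod_{b\in A}\frac{O_b(dy_b)}{\lambda_b(y_b)}$$

with respect to $R$. Write $O_b=\lambda_b\,dy+\tilde O_b$ and expand. The density for having partners in at least the views $A$ is $n^{|A|}u_{A\cup\{a\}}(y,x)$. The expression therefore becomes $1+\zeta_x$, where

$$\zeta_x=\sum_{\emptyset\ne A\subseteq\{1,\dots,a-1\}}\int u_{A\cup\{a\}}(y,x)\prod_{b\in A}\frac n{\lambda_b(y_b)}\,\tilde O_b(dy_b).$$

Its relative entropy is $\mathbb E\,h(\zeta_x)$, with $h(y)=(1+y)\log(1+y)-y$.

*Reduction to one point.* Split $N_a$ at random into $m$ independent Poisson processes $N^1,\dots,N^m$ of intensity $\mu/m$. Let $\Pi^i$ be the set of partners of $N^i$. The pair $(N_{<a},N^{<i})$ is a function of $O+\Pi^i$ and of data independent of $(N^i,\Pi^i,O)$. The chain rule and data processing give

$$\mathrm{MI}(N_a;N_{<a})\le\sum_i\mathrm{MI}(N^i;N_{<a},N^{<i})\le m\,\mathrm{MI}(N^1;O+\Pi^1)\le m\,\mathbb E\,D\big(\mathrm{Law}(O+\Pi^1\mid N^1)\,\|\,R\big).$$

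The last divergence is 0 when $N^1$ is empty, and $\mathbb E\,h(\zeta_x)$ when $N^1=\{x\}$. When $N^1$ has $j$ points, it is at most $j^v\sup_x\mathbb E\zeta_x^2$. To see this, split $O$ into $j$ independent parts of equal intensity, give one part to each point, and bound each divergence by the $\chi^2$ divergence.

Now let $m\to\infty$ with $\sigma$ fixed. The terms with $j\ge2$ contribute $O(1/m)$, so

$$\mathrm{MI}(N_a;N_{<a})\le\int\mathbb E\,h(\zeta_x)\,\mu(dx).$$

*Evaluation.* For $y\ge-1$ we have $h(y)\le y^2/2+|y|^3/2$. The terms of $\zeta_x$ are orthogonal, so (2) gives

$$\int\mathbb E\zeta_x^2\,d\mu=\big(1+O(\sqrt{\sigma\ell})\big)\sum_{\max B=a}\|u_B\|^2=\sum_{\max B=a}\|u_B\|^2+o(1).$$

Since $n/2\le\lambda_b\le n$, the integral $\int\mathbb E\zeta_x^4\,d\mu$ is at most a constant times a sum of boundedly many diagrams with four edges. All four edges contain $x$, so these diagrams are connected, and the integral is $O(\sigma^{4c})$. By Cauchy–Schwarz, $\int\mathbb E|\zeta_x|^3d\mu=o(1)$. Summing over $a$ finishes the proof. ∎

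**Proof of Proposition 3.** By (4), the mean and variance of $T(u)$ under $P_\theta$ are $O(\ell)$. Hence $\mathbb E_\theta(T(u)-\ell^2)_+=O(1/\ell)$, and

$$\mathbb E_\theta\log L(u)=\tfrac12\|u\|^2+o(1).$$

Put $Z=\mathbb E_QL(u)$. By (5), $Z\le1+o(1)$. Lemma 5 now gives

$$0\le D\big(P_\theta\,\|\,L(u)Q/Z\big)=D(P_\theta\|Q)-\mathbb E_\theta\log L(u)+\log Z\le\log Z+o(1).$$

So $Z\to1$ and the divergence tends to 0. Pinsker's inequality concludes. ∎

## 5 Proofs of the thresholds

Proposition 3 lets us use the truncated second moment method of Gaussian detection theory [11]. See [1] for thresholds of a related form for geometric objects in white noise.

### 5.1 Comparing two rigs

Set $\tau=\sigma\ell^3$. Let $H(\theta,\theta')=\{ab:d_{ab}(\theta,\theta')\le\tau\}$ be the graph on which two rigs agree. Define

$$\Lambda_\theta=L(u^\theta)\,\mathbf 1\big\{|T(u^\theta_B)-\|u^\theta_B\|^2|\le\ell^{2/3}\text{ for all }B\big\}.$$

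By (4), Chebyshev's inequality and Proposition 3,

$$\|P_\theta-\Lambda_\theta Q\|_{TV}\to0\quad\text{uniformly in }\theta.\tag{6}$$

**Lemma 6.** *Let $f=f^{\theta',t}$ with $0\le t_B\le\ell^{1/4}$, and let $H=H(\theta,\theta')$. Then, uniformly,*

$$\mathbb E_Q[\Lambda_\theta L(f)]\le\sigma^{-J_\theta(H)-o(1)}.$$

*If $H$ is empty, the expectation is at most $1+o(1)$.*

**Proof.** Write $u=u'+u''$, where $u'$ keeps the components indexed by cliques of $H$. Where $\Lambda_\theta>0$, we have $T(u'')\le\ell^2$ and

$$T(u')-\tfrac12\|u'\|^2\le\rho,\qquad\rho=(J_\theta(H)+o(1))\,\ell .$$

If $H$ is empty, we can take $\rho=0$. It follows that

$$\Lambda_\theta L(f)\le\exp\Big(\rho+\min\big(T(u''+f),2\ell^2\big)-\tfrac12\|u''\|^2-\tfrac12\|f\|^2\Big).$$

By (5), the expectation is at most $(1+o(1))\,e^{\rho+\langle u'',f\rangle}$. Every set that is not a clique contains a pair with $d_{ab}>\tau$. Lemma 1(b) therefore gives $\langle u'',f\rangle\le C\ell^{5/4}\ell^{-3/2}=o(1)$. ∎

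### 5.2 What the criterion achieves

**Proof of Theorem 1, parts 1 and 2, and Theorem 2, part 1.** By (5), $\mathbb E_QW\le1+o(1)$. Markov's inequality gives the false alarm bound.

Fix $\epsilon>0$. Let $W_H$ be the contribution to $W$ of the rigs $\theta'$ with $H(\theta,\theta')=H$. Lemmas 2 and 6 give $\mathbb E_Q[\Lambda_\theta W_H]\le\sigma^{-\Phi_\theta(H)-o(1)}$. By Markov's inequality and (6),

$$P_\theta\big(W_H\le\sigma^{-\Phi_\theta(H)-\epsilon}\text{ for all }H\big)\to1.\tag{7}$$

For the lower bound, let $H$ be most meaningful. Choose a fixed $t=t^i$ that is close to $s_B$ on the cliques of $H$ and zero on the other sets. Let $\theta'\in\Delta_H$ and $f=f^{\theta',t}$. By (4) and Lemma 1(c),

$$\mathbb E_\theta T(f)-\tfrac12\|f\|^2=\ell\sum_{B\text{ clique of }H}\int\big(s_Bt_B-\tfrac12t_B^2\big)\gamma_B^\theta+o(\ell)\ \ge\ (J_\theta(H)-\epsilon/4)\,\ell,$$

provided that $t$ is close enough. The variance of $T(f)$ is $O(\ell)$. Hence $L(f)\ge\sigma^{-J_\theta(H)+\epsilon/2}$ with probability $1-o(1)$, uniformly on $\Delta_H$.

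By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this bound holds on at least half of $\Delta_H$. The index $i$ has weight at least $\ell^{-1/4}$. Lemma 2 then gives

$$P_\theta\big(W\ge\sigma^{-\Phi^*_\theta+\epsilon}\big)\to1.\tag{8}$$

Together, (7) and (8) prove part 2 of Theorem 1. They also show that $W_H/W\to0$ in probability whenever $H$ is not most meaningful. This ratio is the conditional probability that $H(\theta,\hat\theta)=H$. So $H(\theta,\hat\theta)$ is most meaningful with probability tending to 1, which proves part 1 of Theorem 2. ∎

### 5.3 What no procedure can achieve

In this subsection $\theta_0$ denotes the center of $U$, and $d\theta$ is the uniform probability on $U$. Put $Y=\int_U\Lambda_\theta\,d\theta$. By (6), $\|P_U-YQ\|_{TV}\to0$, and in particular $\mathbb E_QY\to1$.

**Proof of Theorem 1, parts 3 and 4.** We have $\Lambda_{\theta'}\le L(u^{\theta'})$, so Lemmas 2 and 6 give

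$$\mathbb E_QY^2\le1+o(1)+\sum_{H\ne\emptyset}\sigma^{-\sup_U\Phi_\theta(H)-o(1)}.$$

The scores are continuous in $\theta$. Under the hypothesis of part 4, and for small $U$, the right side tends to 1. Then $Y\to1$ in $L^2(Q)$, which proves that part.

For part 3, take $U$ so small that $\mathbb E_QY^2\le\sigma^{-\Phi^*_{\theta_0}-\beta/2}$ for small $\sigma$. By Cauchy–Schwarz, the power of the test is at most $\sigma^{\beta/4}+o(1)$. ∎

**Proof of Theorem 2, part 2.** By continuity, we can take $U$ so small that $ab$ belongs to no most meaningful graph at any $\theta\in U$. By (6), we may replace the joint law of the rig and the images by the measure $\mathsf M=\Lambda_\theta\,d\theta\,dQ$. Put

$$Y_\theta=\int_U\Lambda_{\theta'}\,\mathbf 1\{d_{ab}(\theta,\theta')\le2\sigma^\beta\}\,d\theta'\ \le Y .$$

We claim that $Y_\theta/Y\to0$ in $\mathsf M$-measure.

Fix $\theta\in U$ and split $Y_\theta$ according to $H=H(\theta,\theta')$. If $H$ is most meaningful, then $r(H\cup\{ab\})>r(H)$, for otherwise $H\cup\{ab\}$ would be most meaningful too. Lemma 2 then gains a factor $\sigma^\beta$. Every other graph has score strictly below $\Phi^*_\theta$. So for some $\epsilon=\epsilon(\theta)>0$ and small $\sigma$, Lemma 6 gives

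$$\mathbb E_Q[\Lambda_\theta Y_\theta]\le\sigma^{-\Phi^*_\theta+3\epsilon}.$$

With (8), this shows that $Y_\theta\le\sigma^\epsilon W$ outside a set of vanishing $\Lambda_\theta Q$-measure. By dominated convergence in $\theta$, $\ell\,Y_\theta/W\to0$ in $\mathsf M$-measure. Moreover,

$$\mathsf M(Y\le W/\ell)=\mathbb E_Q\big[Y\,\mathbf 1\{Y\le W/\ell\}\big]\le\mathbb E_QW/\ell\to0 .$$

The claim follows.

Let $\hat F$ be any estimator, which we may take to be deterministic. Let $q$ be the conditional probability under $\mathsf M$, given the images, that $d(\hat F,F_{ab}(\theta))\le\sigma^\beta$. On this event, the triangle inequality gives $q\le Y_\theta/Y$. Hence

$$\int q^2\,d\mathsf M\le\int\frac{Y_\theta}{Y}\,d\mathsf M\to0 .$$

The probability of success is $\int q\,d\mathsf M+o(1)$, so it tends to 0. ∎

**Proof of Corollary 1.** Here $g_B=k\nu$ and $G_B=n^2\sigma\,(n\sigma^2)^{|B|-2}$.

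In case (a), only the full set of views has $s_B\neq0$. The complete graph has score $(\kappa^2-1)(11v-15)$. Every other nonempty graph has score $-r(H)<0$. Theorems 1 and 2 apply.

For (b), any $v-1$ views form a model of the same kind. By Lemma 1(a), its kernel satisfies $\|u\|^2\le C\ell n\sigma^2\to0$. Lemma 5 and Pinsker's inequality conclude.

In case (c), only pairs have $s_B\ne0$, and $J_{ab}=k^2\Gamma_{ab}/(2\ell n^2\sigma)$. Theorem 1 applies. ∎

## 6 Conclusion

In the Poisson model studied here, rigidity becomes detectable when the number of real points reaches the order of $\sqrt{G\log(1/\sigma)}$, where $G$ is the number of ghosts. This is far below the level at which matches can be identified. The a contrario principle gives the exact limit when it is applied to centered counts and charges only for the camera parameters. The most meaningful viewing graph then says which fundamental matrices the images determine.

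The results are asymptotic, and we have made no experiments. They assume a fixed number of views, a known uniform image intensity and a known bounded error law. They do not cover images sparser than (A1), and Proposition 2 does not locate the threshold for surfaces. The criterion also integrates over the whole space of rigs, which is not practical as it stands. Whether a fast search can reach the same thresholds is open. The question is sharpest in the regime of Corollary 1(b), where no proper subset of the views offers a starting point.

## Appendix

**Proof of Lemma 1.** By (1), the integral defining $f_B^{\theta,t}(x)$ runs over a set of volume at most $C\sigma^3$. Its integrand is at most $C\|t\|_\infty\sigma^{-2|B|}$. This gives (a).

Integrating out the image coordinates gives $\langle f_B^{\theta,s},f_B^{\theta',t}\rangle=\ell\int_Ks\,\Psi$, where

$$\Psi(X)=\sigma^{-3}\int_Kt(X')\prod_{a\in B}\psi\Big(\frac{\pi'_aX'-\pi_aX}\sigma\Big)dX'.\tag{9}$$

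Primes on projections and matrices refer to $\theta'$. By (1), $\Psi\le C\|t\|_\infty$.

*(b)* Normalize $F'=F_{ab}(\theta')$ to unit norm. Put $q(X)=\bar X^TM_b^TF'M_a\bar X$, where $\bar X=(X,1)$. If $\Psi(X)\ne0$, then $\pi_aX$ and $\pi_bX$ lie within $2\sigma$ of a pair satisfying the epipolar constraint of $F'$. Hence $|q(X)|\le C\sigma$.

The linear map $F'\mapsto q$ has kernel $\mathbb RF_{ab}(\theta)$. By compactness of $\Theta$, the coefficient norm of $q$ is at least $c\tau$. A polynomial of degree at most 2 and coefficient norm 1 has absolute value below $\epsilon$ on a subset of $K$ of volume at most $C\sqrt\epsilon$ [5]. So $\Psi$ vanishes outside a set of volume $C\sqrt{\sigma/\tau}$, which proves (b).

*(c)* Put $\delta=1/\ell$. We first find a $4\times4$ matrix $S=\mathrm{Id}+O(\delta)$ such that

$$M'_bS=c_bM_b+O(\delta\sigma),\qquad c_b=1+O(\delta),\qquad b\in B.\tag{10}$$

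Let $o_a$ be a unit vector representing the center of camera $a$. The linear condition "$M^TF_{ab}M_a$ is skew-symmetric" says that $M\bar X$ always lies in the span of $M_b\bar X$ and the epipole $M_bo_a$, whenever these two vectors are independent. Its solution space is

$$\mathcal S_{ab}=\{cM_b+M_bo_az^T:\ c\in\mathbb R,\ z\in\mathbb R^4\}.$$

For three distinct views, $\mathcal S_{ab}\cap\mathcal S_{a'b}=\mathbb RM_b$, because $M_b$ has rank 3 and the two epipoles are distinct. These systems, single or combined, have constant rank on $\Theta$. A matrix satisfying one of them up to an error $\epsilon$ is therefore within $C\epsilon$ of its solution space.

Say $1,2\in B$. Choose $S_1=\mathrm{Id}+O(\delta)$ with $M'_1S_1=M_1$. Right multiplication by a common invertible matrix preserves fundamental matrices. Hence

$$M_2'S_1=c_2M_2+M_2o_1z^T+O(\delta\sigma),\qquad c_2=1+O(\delta),\quad z=O(\delta).$$

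Take $S=S_1(\mathrm{Id}+o_1z^T/c_2)^{-1}$. Then (10) holds for $b=1,2$. For any other $b\in B$, the matrix $M'_bS$ satisfies the equations of both $\mathcal S_{1b}$ and $\mathcal S_{2b}$ up to $O(\delta\sigma)$. This proves (10).

View $S$ as a projective map, and substitute $X'=S(X+\sigma\xi)$ in (9). By (1) and (10), $\xi$ is bounded on the support of the integrand. The argument of $\psi$ is $D\pi_a(X)\xi+o(1)$, and the Jacobian of $S$ tends to 1. Thus

$$\Psi\to t\,\gamma_B^\theta\quad\text{locally uniformly in the interior of }K,\tag{11}$$

uniformly in the rigs. Since $\Psi$ is bounded, (c) follows. ∎

**Proof of Lemma 2.** Near a regular rig, choose $r(H)$ local coordinates of $(F_{ab})_{ab\in H}$ with independent differentials. If a further edge increases the rank, add one independent coordinate of its fundamental matrix. Complete these functions to a chart of $\mathbb R^{12v}$. Each constraint confines the corresponding coordinate to an interval of length $C\tau$ or $C\tau'$. Finitely many charts cover $\Theta$, which gives the upper bounds.

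By the constant rank theorem, near $\theta$ the family $(F_{ab})_{ab\in H}$ is a smooth function of the first $r(H)$ coordinates. So $\Delta_H$ contains a coordinate box with $r(H)$ sides $c\sigma/\ell$ and all other sides $c/\ell$. ∎

**Proof of Proposition 1.** Fix $A\supseteq\{a,b\}$. Let $\bar u_A\,d\mu^A$ be the intensity of the tuples produced by scene points seen in exactly the views $A$. As in Lemma 1(a), $\bar u_A\le C\|\bar g_A\|_\infty G_A^{-1}\mathbf 1_{V_A(\theta)}$.

Let $\chi(x,N)$ indicate that the procedure selects $(x_a,x_b)$ from the images $N$. Apply Mecke's formula first to these tuples and then to the outliers. The probability that the selected pair belongs to such a tuple equals

$$\int\bar u_A(x)\,\mathbb E\chi(x,N+x)\,d\mu^A=\mathbb E\sum_{x\in\prod_{j\in A}O_j}\bar u_A(x)\,\chi(x,N)\prod_{j\in A}\frac n{\lambda_j(x_j)},$$

where $N+x$ adds each $x_j$ to its view.

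In the last sum, $x_a$ and $x_b$ are fixed by the selection. By (T), each other coordinate lies in a disc of radius $C\sigma$. The largest number of outliers in any such disc has expectation at most $C\ell\max(1,n\sigma^2)$, by an exponential moment bound over $O(\sigma^{-2})$ grid cells. These maxima are independent across views. The probability is therefore at most

$$C\ell^{v-2}\,\frac{\|\bar g_A\|_\infty\max(1,n\sigma^2)^{|A|-2}}{G_A}=C\ell^{v-2}\,\frac{\|\bar g_A\|_\infty}{\min(G_A,G_{ab})}.$$

By (A2), $\|\bar g_A\|_\infty\le C\sqrt{\ell\min(G_A,G_{ab})}$. By (A1), the minimum is at least $\sigma^{-2\eta}$. Summing over $A$ concludes. ∎

**Proof of Proposition 2.** Let $B$ be the set of all views if $n\sigma^2\le1$, and a pair otherwise. Then $G=G_B$ is minimal. By passing to subsequences, we may assume that $B$ is fixed.

Since $\nu$ is singular, some listed family $t$, with $t_B$ as its only nonzero entry, makes

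$$\kappa\int t_B\gamma_B^\theta\,d\nu-\tfrac12\int t_B^2\gamma_B^\theta\,dX$$

as large as we wish. Let $H$ be the complete graph, $\theta'\in\Delta_H$ and $f=f^{\theta',t}$. All terms of the partition formula are nonnegative, so (11) gives

$$\mathbb E_\theta T(f)\ge\ell\Big(\kappa\int t_B\gamma_B^\theta\,d\nu-o(1)\Big).$$

The proof of (8) will apply once we show that $\operatorname{Var}_\theta T(f)=O(\ell)$.

The variance is a sum over partitions that connect two copies of $B$. We have $\|f\|_\infty^2\le C\ell/G$. So it suffices to show that, for each partition, the configurations with both copies in $V_B(\theta')$ have mass $O(G)$. Each block measure has one-view marginals at most $\mu$.

Suppose first that every block has one slot in each copy. Dropping the constraint on the second copy bounds the mass by $\mu^B(V_B(\theta'))\le CG$.

Otherwise some block has two slots in one copy, say the first. Its total mass is $k\le G$. If $|B|=2$, it must be the only block, and we are done. If $|B|>2$, then $n\sigma^2\le1$, and we fix the coordinates of this block. By (T), every other block meeting the first copy contributes mass at most $Cn\sigma^2\le C$.

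Since the partition is connected, these blocks fix some coordinate $x_a$ of the second copy. Any remaining block has at least two slots in the second copy. By (1) and (10), its scene point $X$ satisfies $|\pi_aX-x_a|\le C\sigma$. All scene points are seen in view $a$, so such points have mass at most $Cn\sigma^2\le C$. The total is $O(k)$, as required. ∎
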